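# Fixed-Dimensional Linear Programming Queries in Constant Time on a Polynomial Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two results about linear programming queries on $n$ halfspaces in a fixed dimension $d$. Both assume a word RAM, and halfspaces and queries with integer coefficients bounded by $U$. First, if $U=n^{O(1)}$, a query can be answered exactly in $O(1)$ worst-case time, with $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space and expected preprocessing time. The query may confine the solution to a flat. Second, if $\log U\le n^{\alpha}$ for a certain constant $\alpha>0$, a query without a flat reduces to $O(1)$ halfspace emptiness queries with witness, on sets of size $n^{\varepsilon}$ in a higher fixed dimension. In contrast to Chan's reduction, this one needs no growth condition on the query time. It yields $O(\log n/\log\log n)$ query time within the same space bound.

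## 1 Introduction

A linear program with a fixed number of variables can be solved in time linear in the number of constraints [Meg84, Sei91, Cla95]. When many programs share their constraints, preprocessing lowers the cost of each one much further. We show that for integer data of polynomial magnitude the cost can be made constant, using little more space than the feasible polytope occupies in the worst case.

Fix $d\ge 2$, and let $H$ consist of $n$ closed halfspaces in $\mathbb{R}^d$. A *linear programming (LP) query* on $H$ has the following form:

> The input is a linear function $w$ and a region $G$ cut out by at most $2d$ further closed halfspaces. The output is a minimizer of $w$ over $G\cap\bigcap H$, or the verdict "infeasible" or "unbounded".

When $G$ is a $j$-flat, this is the $j$-dimensional query of [Cha96], which covers membership ($j=0$) and ray shooting ($j=1$). We call a query *plain* if $G=\mathbb{R}^d$.

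For $d\le 3$, linear space suffices for $O(\log n)$ query time [DK90]. For $d>3$, Matoušek [Mat93] used parametric search to obtain $O(\log^{j+1}n)$ query time with roughly $n^{\lfloor d/2\rfloor}$ space. Chan [Cha96, Theorem 3.1] reduced LP queries to halfspace range reporting with logarithmic output size. His reduction loses only a constant factor, provided that the reporting time grows at least like a power of $n$. Chan, Har-Peled, and Jones [CHJ22] give a reduction to membership queries under the same kind of condition. Neither reduction reaches polylogarithmic query time. In that range Ramos [Ram00] improved Matoušek's bound to $\log^{O(\log d)}n$. Table 1 collects these results.

| source | restrictions | space | query time |
|---|---|---|---|
| [Mat93] | | $n^{\lfloor d/2\rfloor}\log^{O(1)}n$ | $\log^{j+1}n$ |
| [Cha96] | $n\le m\le n^{\lfloor d/2\rfloor-\varepsilon}$ | $m\log^{O(1)}n$ | $(n/m^{1/\lfloor d/2\rfloor})\log n$ |
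| [Ram00] | | $n^{\lfloor d/2\rfloor}\log^{O(1)}n$ | $\log^{O(\log d)}n$ |
| Corollary 3.2 | $U=n^{O(1)}$ | $n^{\lfloor d/2\rfloor+\varepsilon}$ | $1$ |
| Corollary 3.2 | $U=n^{O(1)}$ | $n^{\lfloor d/2\rfloor}\log^{d+1}n$ | $\log n/\log\log n$ |
| Corollary 4.4 | $\log U\le n^\alpha$, plain queries | $n^{\lfloor d/2\rfloor+\varepsilon}$ | $\log n/\log\log n$ |

Table 1: Static structures for LP queries ($d>3$). The first three allow real input. The last three are for integers bounded by $U$ on a word RAM. Throughout, $\varepsilon>0$ is an arbitrarily small constant.

An algorithm that learns about the query only through comparisons needs $\Omega(\log n)$ time, since there can be $n$ different answers. Integer input can escape this bound, but for $d>3$ the methods we know of need much more space. One can tabulate all $U^{O(1)}$ queries, or apply the polynomial-space point location structure of Chan and Pătraşcu [CP09] to the normal fan. Within roughly $n^{\lfloor d/2\rfloor}$ space, the obvious use of integrality is to run a cutting-plane method on a membership structure, which takes $O(\log U\log n)$ time.

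Our main result is a structure with $O(n^{\lfloor d/2\rfloor}b\log^d U)$ space and $O(\log_b U)$ query time, for any $2\le b\le U$. For $U=n^{O(1)}$ and $b=n^{\varepsilon}$, the query time is constant. The query algorithm is deterministic and exact, and it makes no general position assumption.

Our second result allows coefficients with up to $n^\alpha$ bits. It reduces a plain LP query to $O(1)$ halfspace emptiness queries with witness, no matter how fast those can be answered. The sets queried are so small that any polynomial-space structure may be used for them. Both results concern integer input and the large-space end of the tradeoff. We do not improve the small-space bounds of [Cha96].

In place of samples of the constraints, we work with *caps* of the feasible polytope. Rounding the multipliers at each vertex produces only $O(n^{\lfloor d/2\rfloor}\log^dU)$ caps, and these suffice for every query.

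Several ingredients have precedents. Hierarchies of caps and ellipsoids are used for approximate membership in [AFM17, AM18]. Our count of caps parallels the theorem of Vernicos and Walsh [VW18] that volume growth in the Hilbert geometry of a polytope is governed by its number of flags. Localizing a solution by separating it from an inner approximation goes back to [DK90, BL15]. The volume potential comes from cutting-plane methods [GLS88], and rounding a query in rescaled coordinates is the basic step of [CP09].

Section 2 sets up the tools. Section 3 gives the constant-time algorithm, Section 4 gives the reduction, and Section 5 mentions consequences and open questions.

## 2 Preliminaries on integer polytopes

All coefficients of $H$, $G$, and $w$ are integers of absolute value at most $U$. We may assume $U\ge n$, and we put $L=\lceil\log_2U\rceil$. A word has $\Theta(L)$ bits. The standard operations, including multiplication and integer division, take unit time.

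A rational number is *short* if its numerator and denominator have $O(L)$ bits. A constant number of arithmetic operations on short numbers takes $O(1)$ time and gives a short number. A nonzero short number has absolute value between $2^{-O(L)}$ and $2^{O(L)}$.

Write $P=\bigcap H$, and write each $h\in H$ as $s_h(x)\ge0$, where the affine function $s_h$ is the *slack* of $h$. We call $P$ *simple* if each vertex lies on exactly $d$ of the bounding hyperplanes.

**Lemma 2.1** *We may assume that $P$ is a bounded, full-dimensional, simple polytope with short coefficients, provided that our algorithms return an optimal vertex of $P\cap G$ together with $d$ independent hyperplanes of $H$ and $G$ that define it.*

**Proof:** By Cramer's rule there is an $R=2^{O(L)}$ such that $[-R,R]^d$ contains a feasible point of every feasible query, and an optimal point if there is one. Build two structures, one with this box added to $H$ and one with $[-2R,2R]^d$ added. A feasible query is unbounded exactly when the two optimal values differ. So assume that $P$ is bounded. If $P$ is empty, every query is infeasible.

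Otherwise replace $s_h$ by $s_h+\xi_h2^{-CL}$, where $C$ is a large constant and the $\xi_h$ are independent and uniform in $\{1,\dots,n^{d+2}\}$. The relaxed polytope is full-dimensional. Any $d+1$ normals are linearly dependent, so the corresponding hyperplanes have a common point with probability at most $n^{-d-2}$. Hence the relaxed polytope is simple with probability at least $1-1/n$. We check this when we enumerate its vertices, and repeat if necessary.

If the relaxed query is infeasible, so is the original. Otherwise let $x$ be the vertex returned, and let $x_0$ be the intersection of the unrelaxed versions of its defining hyperplanes. Then $\|x-x_0\|\le2^{-CL+O(L)}$. The original slacks at $x_0$ are short, as are the differences between $w(x_0)$ and the values of $w$ at vertices of the original program. All these bounds are independent of $C$. For large $C$, therefore, $x_0$ is feasible and optimal. □

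By the Upper Bound Theorem, $P$ has $N=O(n^{\lfloor d/2\rfloor})$ vertices. They can be listed in $O(n\log n+n^{\lfloor d/2\rfloor})$ expected time [CS89, Sei91].

During preprocessing we need to solve auxiliary linear programs. After $O(n^{\lfloor d/2\rfloor+\varepsilon})$ expected preprocessing, one can find a halfspace of $H$ violated by a given point, if there is one, with $\log^{O(1)}n$ arithmetic operations ([CS89] and [Cha96, Section 2]). For rational polytopes, exact optimization reduces to separation in polynomial time [GLS88]. We can therefore find, in $L^{O(1)}$ time, an optimal vertex of any *auxiliary program*. By this we mean a bounded program with short coefficients, $O(1)$ variables, $O(1)$ explicit constraints, and the requirement that an affine image of the variables lies in $P$.

Let $F$ be a face of $P$, possibly $P$ itself. For a vertex $v$ of $F$, let $B(F,v)$ be the set of $\dim F$ constraints that are tight at $v$ but not on all of $F$. Their slacks are coordinates on the affine hull of $F$, and the edges of $F$ at $v$ run along the positive axes. So if an affine function $g$ attains its minimum over $F$ at $v$, then on $F$
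$$g=g(v)+\sum_{h\in B(F,v)}\lambda_hs_h,\qquad\lambda_h\ge0. \tag{1}$$

Since the numbers involved are short, we can fix a power of two $\Lambda=2^{O(L)}$ with the following properties for every query $(w,G)$:

- (Λ1) Any $d$ slacks sum to at most $\Lambda$ on $P$.
- (Λ2) At a vertex of $P\cap G$, each $s_h$ is zero or at least $1/\Lambda$.
- (Λ3) For $F=P$ and $g=w$, each $\lambda_h$ in (1) is zero or lies in $[1/\Lambda,\Lambda]$.
- (Λ4) The values of $w$ at two vertices of $P$ are equal or differ by at least $1/\Lambda$.

Let $p\ge1$ be an integer constant, to be chosen in Section 4. A function $\sum_{h\in B(F,v)}\lambda_hs_h$ is *canonical for $F$* if each $\lambda_h$ is either zero or a number in $[1/\Lambda,\Lambda]$ with at most $p$ significant bits. When all coefficients in (1) are at most $\Lambda$, we define the *rounding* $\hat g$ of $g$ as follows: drop the term $g(v)$, replace coefficients below $1/\Lambda$ by zero, and truncate the others to $p$ significant bits.

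**Lemma 2.2** *There are $O(NL^d)$ pairs $(F,g)$ with $g$ canonical for $F$. Each such $g$ vanishes at a vertex of $F$ and satisfies $0\le g\le\Lambda^2$ on $F$. The rounding of a function (1) is canonical, and on $F$ it satisfies*
$$\hat g\ \le\ g-g(v)\ \le\ (1+2^{1-p})\,\hat g+1 .$$
*The final term $1$ may be omitted if no nonzero coefficient is below $1/\Lambda$.*

**Proof:** Each vertex belongs to $2^d$ faces, and each coefficient has $O(L)$ possible values. The inequalities follow from (Λ1) and the definition of rounding. □

Put $\kappa=d2^d$ and $I=[-1,1]^k$. A *frame* of a $k$-dimensional polytope $K$, where $1\le k\le d$, is an affine coordinate system on its affine hull in which $I\subseteq K\subseteq\kappa I$. The following greedy construction is standard; compare [BH93].

**Lemma 2.3** *If $K$ has short vertices, a frame with short coefficients can be found by $2k$ linear optimizations over $K$.*

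**Proof:** For $i=1,\dots,k$, choose a nonzero linear function $u_i$ on the direction space of $K$ that vanishes on $e_1,\dots,e_{i-1}$. Let $x_i$ and $x_i'$ be vertices maximizing and minimizing $u_i$, and set $e_i=x_i-x_i'$. Take the origin $o=\frac1{2k}\sum_i(x_i+x_i')$ and the unit vectors $e_i/(2k)$. Then $I=\frac1k\sum_i[x_i',x_i]\subseteq K$.

If $o+\sum_i\xi_ie_i\in K$, then applying $u_i$ gives $|\xi_i|\le1+\sum_{l>i}|\xi_l|$. Hence $|\xi_i|\le2^{k-i}$, and $K\subseteq\kappa I$. □

The last lemma says that a thin cap of a cap fits inside a small cap of the whole face.

**Lemma 2.4** *Let $g$ be canonical for a face $F$ of dimension $k\ge1$, and work in a frame of $K=\{x\in F:g(x)\le3\}$. For $\|u\|_1=1$ and $\omega>0$, let*
$$f(x)=\Big(u\cdot x-\min_{y\in K}u\cdot y\Big)\Big/\omega,\qquad g'=(f+g)/2 .$$
*Suppose that some $x_0\in F$ has $g(x_0)\le1$ and $f(x_0)\le1$. Then $g'\ge0$ on $F$, and*
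$$\operatorname{vol}\{x\in F:g'(x)\le8\}=O(\omega)\operatorname{vol}K .$$

**Proof:** We claim that $f\ge-g/2$ on $F$. This is clear on $K$, where $f\ge0$. If $g(x)>3$, put $\theta=2/g(x)$. The point $y=(1-\theta)x_0+\theta x$ lies in $K$, so $0\le f(y)\le1+\theta f(x)$, which proves the claim. Consequently $g'\ge g/4\ge0$.

Now let $g'(x)\le8$. Then $g(x)\le32$ and $|f(x)|\le16$. The first bound gives $x_0+(x-x_0)/16\in K$, so $x\in31\kappa I$. The second confines $u\cdot x$ to an interval of length $32\omega$. Some coordinate of $u$ has absolute value at least $1/k$, so the set of all such $x$ has volume at most $32\omega k(62\kappa)^{k-1}$. Finally, $\operatorname{vol}K\ge2^k$. □

## 3 A constant-time algorithm for LP queries

Here is the main theorem.

**Theorem 3.1** *Let the halfspaces of $H$ and the queries have integer coefficients bounded by $U\ge n$, and let $2\le b\le U$. There is a word RAM data structure with $O(n^{\lfloor d/2\rfloor}b\log^dU)$ space and $O(n^{\lfloor d/2\rfloor+\varepsilon}b\log^{O(1)}U)$ expected preprocessing time that answers every LP query exactly in $O(\log_bU)$ worst-case time.*

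**Proof:** Apply Lemma 2.1. A *state* is a pair $(F,g)$ with $g$ canonical for $F$. Its *cap* is $K=\{x\in F:g(x)\le3\}$. Each state stores the constraints that are tight on $F$. If $k=\dim F\ge1$, it also stores a frame of $K$ and a table. The query moves from state to state by table lookups, maintaining for the optimum $x^*$ the invariant
$$x^*\in F\quad\text{and}\quad g(x^*)\le1. \tag{2}$$

Let $\eta=1/\lceil C_0b\rceil$ for a large constant $C_0$. In describing a state, we use its frame and measure distances in the maximum norm.

*The code of a query.* Let $\Gamma=G\cap\kappa I$, a polytope of constant complexity in the affine hull of $F$. Under (2) we have $x^*\in K$, and so $x^*\in\Gamma$.

The vertices of $P\cap G$ and of all these polytopes $\Gamma$ are short and do not depend on $w$. At the start of the query we replace $w$ by $W^dw+\sum_iW^{d-i}x_i$, in the original coordinates, for a large enough $W=2^{O(L)}$. The new function orders all these vertices lexicographically by $(w,x_1,\dots,x_d)$. Thus $x^*$ becomes unique, and it is still optimal for the old function.

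Let $q_1,\dots,q_m$ be the vertices of $\Gamma$, with $w(q_1)<\dots<w(q_m)$. Put $D_i=\{x\in\Gamma:w(x)\le w(q_i)\}$, so that $D_1=\{q_1\}$ and $D_m=\Gamma$. For $\tau=i+\theta$ with $0<\theta<1$, define the Minkowski combination $D_\tau=(1-\theta)D_i+\theta D_{i+1}$. Then
$$D_\tau=\{x\in\Gamma: w(x)\le(1-\theta)w(q_i)+\theta w(q_{i+1})\}. \tag{3}$$
The left side lies in the right side by convexity. Conversely, a vertex of the right side is either one of $q_1,\dots,q_i$, which lie in both $D_i$ and $D_{i+1}$, or a point where an edge of $\Gamma$ crosses the bounding level. Such an edge meets both levels $w(q_i)$ and $w(q_{i+1})$, and the crossing point is the required combination of those two points.

The *code* of the query lists the vertices of $D_1,\dots,D_m$, each rounded to a nearest point of the grid $\eta\mathbb{Z}^k$. It is computed in $O(1)$ time, and there are $b^{O(1)}$ possible codes. Let $\bar D_i\subseteq\kappa I$ be the convex hull of the rounded vertices of $D_i$, and define $\bar D_\tau$ by the same Minkowski combination. The family $\bar D_\tau$ is determined by the code and varies continuously with $\tau\in[1,m]$. The Hausdorff distance between $D_\tau$ and $\bar D_\tau$ is at most $\eta$.

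*The table of a state.* Let $K^-=(1-2\eta)K$. Since $I\subseteq K$,
$$K^-+\eta I\ \subseteq\ (1-\eta)K\ \subseteq\ \operatorname{int}K. \tag{4}$$
The table has one entry for each code. If the single point of $\bar D_1$ lies in $K^-$, the entry is STOP.

Otherwise let $\tau$ be the smallest parameter for which $\bar D_\tau$ meets $K^-$, or let $\tau=m$ if there is none. By continuity, $\bar D_\tau$ misses the interior of $K^-$. Separating the two sets gives a vector $u^*$ with $\|u^*\|_1=1$ and
$$\max_{x\in\bar D_\tau}u^*\cdot x\ \le\ (1-2\eta)\min_{y\in K}u^*\cdot y\ \le\ \min_{y\in K}u^*\cdot y+2\kappa\eta .$$
Consider the $b^{O(1)}$ vectors $u$ with $\|u\|_1=1$ whose coordinates are multiples of $\eta/k$. One of them has $\|u-u^*\|_1\le\eta$, and therefore satisfies
$$\max_{x\in\bar D_\tau}u\cdot x\ \le\ \min_{y\in K}u\cdot y+4\kappa\eta . \tag{5}$$
Find a vector satisfying (5) by trying them all. Define $f$ and $g'$ as in Lemma 2.4, with $\omega=5\kappa\eta$.

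If no point of $F$ has both $g\le1$ and $f\le1$, the entry is FAIL. Otherwise write $g'$ in the form (1). By Lemma 2.4 and the existence of such a point, its minimum satisfies $0\le g'(v)\le1$. The entry then points to a new state:

- (a) If some $\lambda_h>\Lambda$, the new state is $(F',0)$, where $F'$ is the facet of $F$ on which $s_h=0$.
- (b) Otherwise, the new state is $(F,\widehat{g'})$.

**Algorithm Query**$(w,G)$

[Returns the vertex of $P\cap G$ that minimizes $w$, if there is one.]

1. $(F,g)\leftarrow(P,0)$
2. while $\dim F>0$ do
3. &emsp;compute $\Gamma$; if $\Gamma=\emptyset$ then return "infeasible"
4. &emsp;look up the code of the query in the table of $(F,g)$
5. &emsp;if the entry is STOP then return $q_1$
6. &emsp;if the entry is FAIL then return "infeasible"
7. &emsp;$(F,g)\leftarrow$ the state named by the entry
8. if the point $F$ lies in $G$ then return it, else return "infeasible"

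*Proof of Correctness.* In line 5, (4) gives $q_1\in\operatorname{int}K\subseteq P$, and $q_1\in G$ by definition. So every point returned is feasible, and an infeasible query can only be declared infeasible.

Now let the query be feasible. Invariant (2) holds initially. Suppose that it holds in line 3, so that $x^*\in\Gamma$. If the entry is STOP, then $q_1$ is feasible and $w(q_1)\le w(x^*)$, so $q_1=x^*$. Moreover, $q_1$ is interior to $\kappa I$. It is therefore defined by the hyperplanes of $F$ and some hyperplanes of $G$, as Lemma 2.1 requires.

If the entry is not STOP, we claim that $x^*\in D_\tau$. This is clear if $\tau=m$. Otherwise $\bar D_\tau$ meets $K^-$, so by (4) the set $D_\tau$ contains a feasible point. By (3), $D_\tau$ is a sublevel set of $w$ in $\Gamma$, so it contains $x^*$ too.

Inequality (5) now gives $u\cdot x^*\le\min_{y\in K}u\cdot y+4\kappa\eta+\eta$, and hence $f(x^*)\le1$. Thus the entry is not FAIL, and $g'(x^*)\le1$. In case (a) we get $s_h(x^*)\le1/\lambda_h<1/\Lambda$, so $s_h(x^*)=0$ by (Λ2). In case (b) we get $\widehat{g'}(x^*)\le g'(x^*)\le1$. Either way (2) is preserved. If line 8 is reached, then $F=\{x^*\}$.

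*Analysis of Query Time.* Each iteration starts afresh from the query and a stored frame. It performs $O(1)$ operations on short numbers and so takes constant time.

Case (a) occurs at most $d$ times. In case (b), Lemma 2.2 gives $g'\le2\widehat{g'}+2$, so the new cap lies in $\{x\in F:g'(x)\le8\}$. By Lemma 2.4, its volume is at most $(\operatorname{vol}K)/b$ if $C_0$ is large enough. This holds whether or not the query is feasible.

On the other hand, a canonical function vanishes at a vertex $v$ and is at most $\Lambda^2$ on $F$. Its cap therefore contains $v+\Lambda^{-2}(F-v)$ and has volume at least $\Lambda^{-2d}\operatorname{vol}F$. So case (b) occurs at most $2d\log_b\Lambda$ times on each face. The query time is $O(\log_bU)$.

*Analysis of Space and Preprocessing.* There are $O(NL^d)$ states, each with $b^{O(1)}$ entries. For each $i$, the least $\theta$ for which $(1-\theta)\bar D_i+\theta\bar D_{i+1}$ meets $K^-$ is the value of an auxiliary program. Its variables are convex weights on the rounded vertices of the two sets, and $\theta$ is the total weight on the second set. The frame, the tests (5), the test for FAIL, and the vertex $v$ also come from auxiliary programs.

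Thus, for some constant $c$, the space is $O(NL^db^c)$ and the tables take $Nb^cL^{O(1)}$ time to fill. Running the construction with $\max\{2,b^{1/c}\}$ in place of $b$ changes the query time by only a constant factor and proves the theorem. □

Taking $b$ to be about $n^{\varepsilon/2}$ or $\log n$ gives the following.

**Corollary 3.2** *If all coefficients are integers bounded by $n^{O(1)}$, then LP queries on the word RAM can be answered in $O(1)$ time with $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space, or in $O(\log n/\log\log n)$ time with $O(n^{\lfloor d/2\rfloor}\log^{d+1}n)$ space. In both cases the expected preprocessing time is $O(n^{\lfloor d/2\rfloor+\varepsilon})$.*

*Remarks:*

1. Randomness affects only the preprocessing time. The space bound, the query time, and the correctness of the answers hold with certainty.

2. If $\bigcap H$ is already a bounded, full-dimensional, simple polytope with $N$ vertices, no perturbation is needed and the space is $O(Nb\log^dU)$.

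3. Constant time requires some restriction on $U$. For integer keys $a$, take the halfplanes $y\ge2ax-a^2$. The vertex minimizing $y-(2q+1)x$ reveals the predecessor of $q$. For suitable word lengths, predecessor search in polynomial space needs $\Omega(\sqrt{\log n/\log\log n})$ time [BF02]. Even for polynomial universes, it cannot be done in constant time with $n^{1+o(1)}$ space [PT06]. So for $d=2$ and $d=3$, the factor $n^\varepsilon$ in the constant-time bound cannot be replaced by $n^{o(1)}$.

## 4 A reduction for the large-universe case

When $L$ is much larger than $\log n$, the walk of Section 3 is long. For plain queries we can skip most of it, by measuring progress with the number of surviving canonical functions instead of with volume.

Our primitive is the *witness query*: given a point, return a stored halfspace that it violates, or report that there is none. This is the dual form of halfspace emptiness with witness [Cha96, Section 2]. We again apply Lemma 2.1. In this section $w$ is the original integer vector, without the perturbation of Section 3.

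For $c\in\mathbb{R}^d$, let $g_c(x)=c\cdot x-\min_{y\in P}c\cdot y$. Every function canonical for $P$ equals $g_c$, where $c$ is its linear part. Let $\mathcal{C}$ be the set of these $O(NL^d)$ vectors.

Put $z_t=2^{1-t}\Lambda^2$ for $t=0,\dots,T$, where $T=1+3\log_2\Lambda=O(L)$, so that $z_T=1/\Lambda$. Define
$$\rho_t(c,c')=\max_{x\in P}\left|\ln\frac{g_c(x)+z_t}{g_{c'}(x)+z_t}\right| .$$
This is Thompson's distance [Tho63] between two positive functions. It is symmetric and satisfies the triangle inequality. For a rational constant $q$, we can test whether $\rho_t(c,c')\le\ln q$ with $O(1)$ auxiliary programs.

The logarithm in the definition is the integral of $1/(s+z_t)$ over $s$ from $g_{c'}(x)$ to $g_c(x)$. Halving $z_t$ at most doubles the integrand, so
$$\rho_{t+1}\le2\rho_t . \tag{6}$$

Let $\beta=\ln(3/2)$ and $\gamma=\ln(1+2^{1-p})$, where $p$ is chosen so large that $\gamma<1/(80\kappa d)$. By Lemma 2.2, any two members of $\mathcal{C}$ are within $\rho_0$-distance $\beta$. By (Λ3) and Lemma 2.2, every query $w$ has a rounding $\hat w\in\mathcal{C}$ with
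$$\rho_t(w,\hat w)\le\gamma\quad\text{for all }t. \tag{7}$$
The query algorithm does not know $\hat w$. We use it only in the analysis.

Near any point, $\rho_t$ behaves like a norm. Let $K(c,t)=\{x\in P:g_c(x)\le z_t\}$ and
$$\|u\|_{c,t}=\max_{x,x'\in K(c,t)}u\cdot(x-x')/z_t .$$

**Lemma 4.1** *Let $\mu=\|c'-c\|_{c,t}$ and $\rho=\rho_t(c,c')$.*

*(i) If $\mu\le1/2$, then $\rho\le2\mu$.*

*(ii) If $\rho\le1$, then $\mu\le5\rho$, and $\|u\|_{c',t}\le5\|u\|_{c,t}$ for all $u$.*

*(iii) A $\rho_t$-ball of radius $1$ contains only $O(1)$ points whose pairwise distances exceed $\gamma$.*

**Proof:** Write $z=z_t$ and $K=K(c,t)$, and let $v$ minimize $c$ over $P$.

(i) For $x\in P$, the point $v+\frac{z}{g_c(x)+z}(x-v)$ lies in $K$. Hence $|(c'-c)\cdot(x-v)|\le\mu(g_c(x)+z)$. We also have the identity
$$g_{c'}(x)=g_c(x)+(c'-c)\cdot(x-v)+g_{c'}(v).$$
Evaluating it at a minimizer of $c'$ shows that $0\le g_{c'}(v)\le\mu z$. The identity then places $(g_{c'}+z)/(g_c+z)$ in $[1-\mu,1+2\mu]$ throughout $P$. This gives $\rho\le2\mu$.

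(ii) On $K$ we have $g_c+z\le2z$, so $g_{c'}-g_c$ lies between $2z(e^{-\rho}-1)$ and $2z(e^{\rho}-1)$. Its linear part is $c'-c$, so $\mu\le2(e^\rho-e^{-\rho})\le5\rho$. On $K(c',t)$ we have $g_c\le(2e-1)z\le5z$. Therefore $K(c',t)\subseteq v+5(K-v)$, which compares the two norms.

(iii) Let the ball have center $a$. By (ii), the points lie within distance $5$ of $a$ in the norm $\|\cdot\|_{a,t}$. By (i), any two of them, say $c$ and $c'$, satisfy $\|c'-c\|_{c,t}>\gamma/2$. By (ii), they then satisfy $\|c'-c\|_{a,t}>\gamma/10$. Comparing volumes bounds their number by $(1+100/\gamma)^d$. □

For $c\in\mathcal{C}$, let $e_1,\dots,e_d$ be the unit vectors of a frame of $K(c,t)$, and put $E(u)=\frac2{z_t}\big(\sum_i(u\cdot e_i)^2\big)^{1/2}$. The frame property gives $E(u)\le\|u\|_{c,t}\le\kappa d\,E(u)$. Define the open ellipsoid
$$\mathcal{E}(c,t)=\{y:E(y-c)<1/(8\kappa d)\}.$$
By Lemma 4.1 and the choice of $\gamma$,
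$$\rho_t(c,y)\le2\gamma\ \Longrightarrow\ y\in\mathcal{E}(c,t)\ \Longrightarrow\ \rho_t(c,y)\le1/4. \tag{8}$$

Membership in $\mathcal{E}(c,t)$ is a strict quadratic inequality with short coefficients. Lift $y$ to the vector of its $d'=d(d+3)/2$ monomials of degree one and two. Finding an ellipsoid that contains $y$ then becomes a witness query in $\mathbb{R}^{d'}$.

The next lemma plays the role of a shallow cutting [Mat92], but its size is linear in $r$. The proof is a packing argument of the kind used for doubling metrics [HM06]. For $A\subseteq\mathcal{C}$, define the *conflict list* $A(c,t)=\{a\in A:\rho_t(a,c)\le\beta\}$.

**Lemma 4.2** *Given a nonempty $A\subseteq\mathcal{C}$ and $r>1$, we can find in $|A|\,rL^{O(1)}$ time a set $Z$ of $O(rL)$ pairs $(c,t)\in A\times\{1,\dots,T\}$ such that*

*(i) every $a\in A$ has $\rho_t(a,c)\le\gamma$ for some $(c,t)\in Z$, and*

*(ii) $|A(c,t)|\le|A|/r$ for every $(c,t)\in Z$ with $t<T$.*

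**Proof:** While (i) fails for some element $c\in A$, add the pair $(c,t)$ to $Z$. Here $t$ is the least level with $|A(c,t)|\le|A|/r$, or $t=T$ if there is no such level. Since $A(c,0)=A$, we have $t\ge1$. Each addition needs $O(|A|L)$ distance tests.

Fix $t$, and consider the pairs chosen at level $t$. Their centers are more than $\gamma$ apart in $\rho_t$, and each has $|A(c,t-1)|>|A|/r$. If $a\in A(c,t-1)$, then $\rho_t(a,c)\le2\beta<1$ by (6). By Lemma 4.1(iii), each $a$ belongs to only $O(1)$ of these sets. So there are $O(r)$ pairs at each of the $T$ levels. □

**Theorem 4.3** *Suppose that witness queries on at most $m$ halfspaces in $\mathbb{R}^{d'}$, with $O(\log U)$-bit integer data, can be answered in $Q(m)$ time using $(m\log U)^{O(1)}$ space and preprocessing time. Then for every $\varepsilon>0$ there is a constant $\alpha>0$ with the following property. If $\log U\le n^\alpha$, plain LP queries in $\mathbb{R}^d$ with integer coefficients bounded by $U$ can be answered in $O(Q(n^\varepsilon))$ time, using $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space and expected preprocessing time.*

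**Proof:** Let $r=n^\delta$ for a small constant $\delta$. We build a tree whose root is associated with $\mathcal{C}$. At a node with set $A$, apply Lemma 4.2 and build a witness structure for the ellipsoids $\mathcal{E}(c,t)$, $(c,t)\in Z$. A pair with $t=T$ stores a vertex of $P$ that minimizes $c$, together with its defining hyperplanes. A pair with $t<T$ points to a child built on $A(c,t)$.

A query starts at the root. At each node it uses one witness query to find a pair $(c,t)\in Z$ with $w\in\mathcal{E}(c,t)$. If $t=T$, it returns the stored vertex. Otherwise it moves to the child.

We show by induction that $\hat w\in A$ at every node visited. If this holds, then Lemma 4.2(i) and (7) provide a pair with $\rho_t(c,w)\le2\gamma$. So by (8) the witness query succeeds. Whichever pair it returns, (7) and (8) give $\rho_t(c,\hat w)\le1/4+\gamma\le\beta$, and hence $\hat w\in A(c,t)$.

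When $t=T$, the stored vertex $v$ has $g_c(v)=0$. By (8), $g_w(v)\le(e^{1/4}-1)z_T<1/\Lambda$. By (Λ4), $v$ is optimal.

Let $M=|\mathcal{C}|=O(NL^d)$, which is $O(n^d)$ if $\alpha\le1/2$. A set at depth $i$ is nonempty and has at most $M/r^i$ elements. So the depth is $O(1/\delta)$, and a query makes $O(1)$ witness queries, each on $O(rL)$ halfspaces.

There are $O(rL)^i$ nodes at depth $i$. The sets therefore have total size $ML^{O(1/\delta)}$, which also bounds the number of nodes. A node with set $A$ costs $|A|(rL)^{O(1)}$ time and space. The total cost is $Nn^{O(\delta)}L^{O(1/\delta)}$. Choosing first $\delta$ and then $\alpha$ small enough makes this $O(n^{\lfloor d/2\rfloor+\varepsilon})$. It also makes each witness instance have size at most $n^\varepsilon$ once $n$ exceeds a constant. □

Chan and Pătraşcu [CP09] show, among their higher-dimensional results, that an integer point can be located in an arrangement of $m$ hyperplanes in any fixed dimension in $O(\log m/\log\log m)$ time. The coefficients must fit in $O(1)$ words, and the space and preprocessing time are $m^{O(1)}$. Storing a violated halfspace with each cell turns their structure into a witness structure. Hence:

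**Corollary 4.4** *For every $\varepsilon>0$ there is an $\alpha>0$ such that, if the coefficients are integers bounded by $U$ and $\log U\le n^\alpha$, plain LP queries can be answered on the word RAM in $O(\log n/\log\log n)$ time, with $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space and expected preprocessing time.*

## 5 Discussion

The region $G$ in Theorem 3.1 may be a ray, so Corollary 3.2 gives constant-time ray shooting on a polynomial grid, wherever the ray starts. By polarity, it also decides in constant time whether a query point lies in the convex hull of $n$ points of such a grid, with $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space.

Theorem 4.3 can also be read as a way of compressing LP structures, because a witness query is itself a plain LP query. An integer point $y$ violates an integer constraint $a_i\cdot y\ge a_{i0}$ exactly when $\tilde a_i\cdot(y,1)<0$, where $\tilde a_i=(2a_i,1-2a_{i0})$. This inner product is never zero. So the unique vertex minimizing $(y,1)$ over the zonotope $\sum_i[-\tilde a_i,\tilde a_i]$ determines all the signs, and a witness can be retrieved from it by perfect hashing. The zonotope is described by $m^{O(1)}$ short constraints. Consequently, in the setting of Theorem 4.3, any query time achievable for plain queries in dimension $d'+1$ with polynomial space and preprocessing is achievable in dimension $d$, up to a constant factor, with $O(n^{\lfloor d/2\rfloor+\varepsilon})$ space.

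Two questions remain open. The first is whether Theorem 4.3 extends to queries with a flat. Our proof relies on (7), by which a single canonical vector approximates the query at every level, and we have no analogue of this for flats. The second is whether a constant number of witness queries suffices for arbitrary real input within the same space bound.
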